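# The Memory Cost of Stochastic Bandits with Graph-based Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed for the bandit problem of Fakcharoenphol and Prompak. Contexts are vertices of a graph, rewards depend on a hidden vertex label, and at most $f$ edges join different labels. An adversary chooses each context after seeing the earlier rounds. With $K$ arms, $T$ rounds and $S$ bits of memory, we show that the optimal regret on every sufficiently large tree is
$$\sqrt{KTf}+\left(Kf^2T^2/S\right)^{1/3},$$
up to logarithmic factors and a factor $K^\eta$. Here $\eta>0$ is arbitrary and $S\ge(f+K^\eta)\,\mathrm{polylog}$. In particular, the known bound $T^{2/3}K^{1/3}f^{1/3}$ is the right rate when memory is close to the size of the optimal policy, whereas regret $\sqrt{KTf}$ takes about $\sqrt{fT/K}$ bits. The main new tool is a small-memory procedure that finds a near-best arm for a set of contexts without influencing which arms are played.

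## 1 Introduction

A service that recommends items to the members of a social network can hope that most friends have the same taste. Fakcharoenphol and Prompak [8] model this as a contextual bandit problem on a graph with $n$ vertices. A hidden label at each vertex determines the reward distributions of $K$ arms. The *cutsize* $f$ counts the edges whose endpoints are labeled differently. For line graphs and trees they obtain regret $\tilde O(T^{2/3}K^{1/3}f^{1/3})$, and $\tilde O(\sqrt{KTf})$ when the best arm has a constant lead. They allow an adversary to generate the contexts.

On a tree, the optimal policy can be written down in $O(f\log(nK))$ bits. Their algorithm stores much more. It keeps splitting its bandit subroutines, and for the two bounds it may hold about $K^{2/3}f^{2/3}T^{1/3}$ and $\sqrt{KTf}$ numbers respectively. We ask whether this growth is necessary: *does a small cutsize make the problem learnable in small memory, and at what price in regret?*

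Our answer consists of two nearly matching bounds.

**Theorem 1.** *For every $\eta>0$ there is a constant $c$ with the following property. On a line graph or a tree with cutsize at most $f$, and for every $S\ge c(f+K^\eta)\log^c(nT)$, there is an algorithm with $S$ bits of memory and polynomial time per round whose pseudo-regret against every adversary is*
$$\tilde O\Big(\sqrt{KTf}+K^\eta\big(Kf^2T^2/S\big)^{1/3}\Big).$$

**Theorem 2.** *Let $K,f\ge2$ and $T\ge Kf$, and take any tree with $n\ge2\sqrt{fT/K}$ vertices. For every algorithm with $S\ge1$ bits of memory, there are an instance of cutsize at most $f$ and an adversary that force pseudo-regret*
$$\Omega\Big(\min\Big\{T,\ \sqrt{KTf}+\big(Kf^2T^2/S\big)^{1/3}\Big\}\Big).$$
*In this instance the best arm at every vertex leads by at least $1/4$.*

The two rates of [8] turn out to be the two ends of this tradeoff. After renaming $\eta$, we get the following.

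- Regret $\tilde O(T^{2/3}K^{1/3}f^{1/3})$ is achievable with $\tilde O(K^\eta f)$ bits. No algorithm with $\tilde O(f)$ bits improves on it by more than logarithmic factors.
- Regret $\tilde O(\sqrt{KTf})$ is achievable with $\tilde O(K^\eta\sqrt{fT/K})$ bits, with no assumption on the gaps. It requires $\tilde\Omega(\sqrt{fT/K})$ bits even when the gaps are constant.

The adversary in Theorem 2 is simple: users arrive in a fixed cyclic order, and each one leaves as soon as the algorithm experiments on them. The proof uses this reaction, so we do not claim the lower bound for context sequences fixed in advance. Our algorithm takes $T$ and $f$ as inputs. We do not know whether the factor $K^\eta$ can be removed.

Section 2 fixes the model. Section 3 gives the algorithm for line graphs, and Section 4 proves the lower bound. Section 5 treats trees and other graphs. Earlier work is discussed in Section 6.

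## 2 Preliminaries

### 2.1 Settings

Each vertex $x$ of a known graph has a hidden label. The label determines, for each arm $a\in[K]$, a reward distribution on $[0,1]$ with mean $\mu_a(x)$. Let $\mu^*(x)=\max_a\mu_a(x)$. An edge between different labels is a *cut edge*, and $f\ge1$ is a bound on the number of cut edges.

In round $t$, the adversary picks a vertex $x_t$. It knows the instance and all earlier contexts, arms and rewards, but it does not see the algorithm's memory or coins. The algorithm picks an arm $a_t$ and receives a fresh reward $X_t$. The pseudo-regret is
$$\mathbb E\sum_{t=1}^T\big(\mu^*(x_t)-\mu_{a_t}(x_t)\big)=\mathbb E\sum_{t=1}^T\big(\mu^*(x_t)-X_t\big).$$

An algorithm has *$S$ bits of memory* if it carries only an $S$-bit string from one round to the next. The graph is read-only input. The lower bound also grants the algorithm the round number, a read-only random string, and unlimited computation within a round.

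For the upper bound we assume $Kf\le T$, since the claim is otherwise trivial. We replace each reward by a coin flip with that bias, so rewards are bits with unchanged means. A *word* is $O(\log(nT))$ bits. The notation $\tilde O$ hides constants and powers of $\log(nT)$ that depend only on $\eta$.

Let $\lambda=\lceil c_0\ln(nT)\rceil$, where $c_0$ is a large constant depending on $\eta$. We use two standard estimates. For a fixed sequence and a fixed stretch of it, each fails with probability at most $2e^{-\lambda}$.

**(F1)** Suppose a sequence consists of rewards of mean $\mu$, each selected for the sequence before it is drawn. Then the average of a stretch of $k$ consecutive terms is within $\sqrt{\lambda/k}$ of $\mu$.

**(F2)** Suppose indicators $\xi_t$ have conditional means $p_t$ given the past. Then, over a stretch of rounds,
$$\tfrac12\sum p_t-\lambda\ \le\ \sum\xi_t\ \le\ 2\sum p_t+\lambda .$$

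The first is Hoeffding's inequality. The second holds because $\exp\sum(\xi_t-2p_t)$ and $\exp\sum(p_t/2-\xi_t)$ are supermartingales. The "past" always includes the current context.

### 2.2 The multi-armed bandit problem in constant space

Our bandit subroutine, SCAN, is a variant of the algorithm of Liau, Price, Song, and Yang [12]. Let $w(k)=\sqrt{\lambda/k}$. SCAN keeps a number $z$, initially $0$, and makes passes $j=0,1,\dots$ over the arms. In each pass, every arm gets one *run* of consecutive plays.

Suppose a run has made $k$ plays with average reward $\hat\mu$. SCAN sets $z\leftarrow\max\{z,\hat\mu-w(k)\}$, and ends the run if $\hat\mu+w(k)<z$ or $k=4^j$. This takes $O(1)$ words, since a number such as $z$ can be stored as the integers that define it.

**Lemma 1.** *Suppose SCAN plays a stochastic bandit with best mean $\mu^*$, and (F1) holds for all stretches of each arm's rewards. Then for every $m\le T$, its average reward over the first $m$ plays is within $10\lambda\sqrt{K/m}$ of $\mu^*$.*

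*Proof.* We always have $z\le\mu^*$, so a best arm is never stopped early. Hence $z\ge\mu^*-4w(4^j)$ throughout pass $j\ge1$.

A run of arm $a$ with $k\ge2$ plays survived the test after play $k-1$. Therefore
$$\mu^*-\mu_a\le2w(k-1)+4w(4^j)\le9w(k).$$
The bound $\mu^*-\mu_a\le 9w(k)$ is trivial for $k=1$. So a run of $k$ plays, finished or not, has total reward within $10\sqrt{\lambda k}$ of $k\mu^*$.

A completed pass $j$ takes at least $4^j$ plays. Thus $m$ plays contain at most $K(2+\log_4m)\le K\lambda$ runs, and Cauchy–Schwarz finishes the proof. ∎

## 3 An algorithm for line graphs and its analysis

Pad the line so that $n=2^L$. As in [8], level $p\in\{0,\dots,L\}$ divides the line into $2^p$ equal *segments*, and the two halves of a segment are its children. A segment is *good* if it contains no cut edge, and *bad* otherwise. For a good segment $C$ we write $\mu^*(C)$ for its best mean. A *visit* to $C$ is a round whose context lies in $C$.

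The algorithm runs SCAN on each segment of a partition of the line. It splits a segment only when two estimates of the best mean inside it disagree. Only bad segments will split, so the partition stays small.

The difficulty is to obtain estimates for the subsegments. Frequently visited subsegments are few, and each can have its own copy of SCAN. The others can only be examined a few at a time. An adversary who notices such an examination can withhold those contexts until it is abandoned. We therefore begin with an estimator that the adversary cannot notice.

### 3.1 Estimating the best mean without choosing the arms

Each round will be a *survey round* with probability $\gamma$, decided after the context arrives. In survey rounds, arms follow a random schedule that ignores contexts and rewards. A *watcher* observes the visits to one segment and never chooses an arm.

If the schedule were uniform, the obvious watcher would need $K$ counters. Our schedule concentrates on subsets of the arms, so that the watcher can hold a tournament however the visits are timed.

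**The schedule.** Let $d=\lceil2/\eta\rceil$, and let $b$ be the power of two in $[8K^{1/d},16K^{1/d})$. Put
$$r=b\lambda,\qquad k_i=r(b/8)^{d-i}\quad(0\le i\le d).$$
Then $k_0\ge K$ and $k_d=r$. A *window* is a dyadic interval of rounds, with the horizon rounded up to a power of two. There are fewer than $4T$ windows.

For every $i\in[d]$ and every window $J$, we draw an independent set $H_{i,J}\subseteq[K]$. It contains each arm with probability $1/b$, and these events are $r$-wise independent. Such a set is described in $O(r)$ words by a random polynomial of degree less than $r$ over a field of characteristic two. The schedule draws it when $J$ begins and forgets it when $J$ ends.

A *chain* is a sequence of windows $\sigma=(J_1,\dots,J_i)$ with $0\le i\le d$. Its arm set is
$$A(\sigma)=H_{1,J_1}\cap\dots\cap H_{i,J_i},$$
which is $[K]$ for the empty chain. A chain is *current* if all its windows contain the present round. At most $\lambda^d$ chains are current.

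In a survey round, we choose a uniformly random current chain $\sigma$ and play a uniformly random arm of $A(\sigma)$. If that set is empty, we play arm 1.

**Lemma 2.** *With probability at least $1-1/(3T)$, both of the following hold.*

1. *For every $i$ and any $r$ distinct windows, fewer than $r$ arms lie outside the union of their sets $H_{i,J}$.*
2. *Every chain $\sigma$ of length $i$ has $|A(\sigma)|\le k_i$.*

*Proof.* A given set of $r$ arms misses the sets of $r$ given windows with probability $(1-1/b)^{r^2}\le e^{-\lambda r}$. There are at most $d(4TK)^r$ choices to consider, which proves part 1.

For part 2, suppose $|A(\sigma)|\le k_i$. Apply Markov's inequality to the number of $r$-subsets of $A(\sigma)\cap H_{i+1,J}$:
$$\Pr\big[|A(\sigma)\cap H_{i+1,J}|\ge k_{i+1}\big]\le\frac{\binom{k_i}{r}b^{-r}}{\binom{k_{i+1}}{r}}\le\Big(\frac{ek_i}{bk_{i+1}}\Big)^r=(e/8)^r\le e^{-\lambda}.$$
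A union bound over at most $d(4T)^d$ chains completes the proof. ∎

**The watcher.** A watcher has a segment $C$ and a precision $\varepsilon\in(0,1]$. Let
$$\delta=\frac{\varepsilon}{2d+1},\qquad m_i=\Big\lceil\frac{4\lambda^{d+1}k_i}{\gamma\delta^2}\Big\rceil .$$
For a chain $\sigma$ of length $i$, the procedure SELECT$(\sigma)$ has two stages. It is abandoned if $\sigma$ stops being current.

1. *Nomination.* If $i=d$, the candidates are the arms of $A(\sigma)$. Otherwise, start SELECT$(\sigma,J)$ for every window $J$ containing the present round, and for every later window when it begins. These calls run in parallel. Once $r$ of them have returned, drop the rest. The candidates are the arms these $r$ calls returned, together with the arms of $A(\sigma)$ that lie in none of their $r$ sets $H_{i+1,J}$.
2. *Runoff.* During the next $m_i$ visits to $C$, record the average reward of each candidate over the visits in which it happens to be played (zero if there are none). Return the candidate with the highest average, together with that average. If there are no candidates, return no arm.

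The watcher runs SELECT on the empty chain and outputs the average that it returns.

The two kinds of candidate answer the adversary's two options. If it visits $C$ often while the schedule favors the best arm, a recursive call finds a near-best arm. If it avoids those times, the best arm is one of the few left uncovered.

**Lemma 3.** *There is $\Gamma=\tilde O(K^{1/d})$, with $\Gamma\ge1$, such that the following hold.*

1. *The watcher always finishes within $\Gamma K/(\gamma\varepsilon^2)$ visits to $C$.*
2. *If the conclusions of Lemma 2 hold, it uses $\tilde O(K^{2/d})$ words.*
3. *Suppose in addition that $C$ is good, and that (F1) and (F2) hold on all stretches for the plays of each arm on visits to $C$. Then the output is within $\varepsilon$ of $\mu^*(C)$.*

*Proof.* (1) Let $h_d=m_d$ and $h_i=2rh_{i+1}+m_i$. We show by downward induction that a call on a chain of length $i$ returns within $h_i$ visits, unless it is abandoned or dropped first. This is clear for $i=d$.

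For $i<d$, let $V$ be the first $2rh_{i+1}$ visits that the call sees. Call a window *heavy* if it contains at least $h_{i+1}$ rounds of $V$, and *light* otherwise. The whole horizon is heavy and single rounds are light. So the maximal light windows partition the horizon, and each is a half of a heavy window. Covering $V$ takes at least $2r$ light windows, so at least $r$ windows are heavy.

For a heavy window $J$, the call SELECT$(\sigma,J)$ sees all of $V\cap J$. By induction it returns by the last round of $V$, unless nomination has already ended. Hence nomination ends within $|V|$ visits, and the runoff takes $m_i$ more.

Finally, $h_0=\sum_i(2r)^im_i$, and
$$(2r)^ik_i\le r(2b\lambda)^d\le r(32\lambda)^dK .$$
Since $r\le16\lambda K^{1/d}$, we may take $\Gamma=O(K^{1/d}\lambda^{2d+2})$.

(2) There is at most one call for each current chain. A call stores at most $r$ set descriptions, and at most $2r$ candidates with their counters. The total is $O(\lambda^dr^2)$ words.

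(3) On each visit of a runoff for $\sigma$, each arm of $A(\sigma)$ is played with conditional probability at least $\gamma/(\lambda^dk_i)$. By (F2), it is played at least $2\lambda/\delta^2-\lambda\ge\lambda/\delta^2$ times. By (F1), all recorded averages are then accurate to within $\delta$.

We claim that if $A(\sigma)$ is nonempty, some candidate has mean within $2(d-i)\delta$ of a best arm $a^*$ of $A(\sigma)$. The returned arm is then within $2(d-i+1)\delta$.

The claim is clear for $i=d$. For $i<d$, either $a^*$ lies in none of the $r$ sets and is itself a candidate, or $a^*\in A(\sigma,J)$ for one of the calls that returned. In the second case, induction shows that the arm returned by that call is good enough.

For the empty chain, the highest average is therefore within $(2d+1)\delta=\varepsilon$ of $\mu^*(C)$. ∎

### 3.2 The algorithm

The parameters are $\gamma\le1/2$ and an integer $D\in[1,T]$. Let
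$$W=2\sqrt{\Gamma KD/\gamma}.$$
The algorithm maintains three kinds of object.

**Active segments.** These partition the line, and initially only the whole line is active. An active segment $B$ *handles* the visits to $B$. It has a *main copy* of SCAN and a *range*, initially $[0,1]$.

Intervals of real numbers are *reported* to $B$, and $B$ intersects its range with each report. If the range is empty at the end of a round and $B$ is not a single vertex, then $B$ *splits*. Its main copy, probes and watchers are discarded, and its children become active with fresh data.

**Probes.** We find the frequently visited segments with the counting rule of [8]. Initially only the whole line is *open*. Each round is charged to the smallest open segment containing its context. When a segment has been charged $D$ rounds, its children, if any, open. Consequently:

- at most $1+2T/D$ segments ever open;
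- a segment receives at most $LD$ visits before it opens.

Every open segment $C$ properly contained in an active segment $B$ has a *probe*. This is a copy of SCAN, together with the number $\nu$ of visits to $C$ and the number $m$ of its own plays. The probe starts from scratch as soon as $C$ is open and $B$ is active. It is *due* if $m+1\le\gamma^2\nu^2/K$.

**Watchers.** A *scale* is a power of two $N$ with $W\le N\le D$. For each scale, cut time into *blocks* of $\lceil NT/D\rceil$ rounds, so that there are at most $2D/N$ blocks.

A watcher of scale $N$ has precision $W/N$. By Lemma 3 it needs at most $N^2/(4D)$ visits. It is discarded when it finishes or when its block ends.

Let $B$ be the active segment containing $x_t$. Round $t$ proceeds as follows.

1. For each segment $C$ with $x_t\in C\subsetneq B$, increment $\nu$ if $C$ has a probe. For each such $C$ and each scale $N$, independently launch a watcher on $C$ with probability $\min\{1,2\lambda/N\}$. It observes from this round on.
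2. With probability $\gamma$, hold a survey round. Otherwise draw a uniformly random level in $[L]$, and let $C$ be the segment of that level containing $x_t$. If $C$ has a probe that is due, the probe plays. If not, the main copy of $B$ plays.
3. If a copy of SCAN has just made its $m$-th play, it reports its average reward plus or minus $10\lambda\sqrt{K/m}$. Each watcher that has just finished reports its output plus or minus its precision.
4. Split $B$ if required, and charge the round to an open segment.

### 3.3 Analysis of memory and pseudo-regret

We first analyze the algorithm with no limit on its memory. The next lemma is where we use that watchers are invisible.

**Lemma 4.** *Fix segments $C\subsetneq B$ and a scale $N$. The following holds with probability at least $1-e^{-\lambda}$. If $B$ handles $N$ visits to $C$ and has not split, then a watcher of scale $N$ on $C$ has reported to $B$ by then.*

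*Proof.* Draw in advance the launch coins of the triple $(B,C,N)$, one for each round. Consider a *ghost run* in which these watchers are never launched and all other randomness is unchanged. The ghost run is independent of these coins.

The omitted watchers affect only the range of $B$, and the range affects only when $B$ splits. Extra reports can only make the split earlier. Hence the two runs have the same contexts, arms and rewards until $B$ splits in the real run.

Condition on the ghost run. If $B$ handles fewer than $N$ visits to $C$ in it, there is nothing to prove. Otherwise consider the first $N$ of them. Call one *early* if its block contains at least $N^2/(4D)$ of these visits from that one on. At most $(2D/N)\cdot N^2/(4D)=N/2$ visits are not early.

With probability at least $1-e^{-\lambda}$, the coin of some early visit succeeds. Unless $B$ splits first, that watcher reports by the $N$-th visit, by Lemma 3(1). ∎

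Call a run *clean* if the conclusions of Lemmas 2 and 4 all hold, and (F1) and (F2) hold on all stretches of the following sequences.

- For (F1): the rewards of one arm on the visits to a good segment, and the rewards of one arm received by one copy of SCAN on a good segment.
- For (F2): the indicators of a survey round; of a visit to $C$ in which arm $a$ is played; of a non-survey visit to $C$ in which the level of $C$ is drawn; and of a launch at a given level and scale.

A copy of SCAN is identified by at most two segments, so there are polynomially many sequences and stretches. For large $c_0$, a run is clean with probability at least $1-1/T$.

In a clean run, Lemmas 1 and 3 show that every report from a good segment $C$ contains $\mu^*(C)$. So good segments never split. Each cut edge lies in at most $L$ segments, so at most $fL$ segments are bad and at most $1+2fL$ are ever active.

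At any time there are $O(T/D)$ open segments and probes. By (F2), a block launches $O(\lambda T/D)$ watchers of its scale at each level. The schedule stores $O(d\lambda r)$ words. Together with Lemma 3(2), this gives the following bound.

**Lemma 5.** *A clean run uses at most $\Lambda(f+K^{2/d}T/D)$ bits, where $\Lambda=\tilde O(1)$.*

We turn to the regret. The at most $fL$ rounds that cause a split cost at most $1$ each, and we leave them out of all counts below.

For a segment $B$ that is ever active, let $T_B$ be the number of remaining rounds it handles. Let $\theta_B\in[0,1]$ be a point of its range after those rounds. If $B$ is good, we take $\theta_B=\mu^*(B)$. Let $T_{B,C}$ be the number of those rounds that visit $C$.

**Lemma 6.** *In a clean run, if $B$ is bad and $C\subset B$ is good, then*
$$T_{B,C}\,\big(\mu^*(C)-\theta_B\big)\le\tilde O\big(W+K/\gamma+\sqrt{KT_{B,C}}\big).$$

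*Proof.* Every report from $C$ in these rounds contains both $\mu^*(C)$ and $\theta_B$, so its length bounds their difference.

Suppose first that $T_{B,C}\le2LD$. If $T_{B,C}<4LW$, the claim is trivial. Otherwise let $N$ be the largest power of two not exceeding $T_{B,C}/(2L)$. Then $W\le T_{B,C}/(4L)<N\le D$, so $N$ is a scale. By Lemma 4 there is a report of length $2W/N$, and the left side is at most $8LW$.

Now suppose that $T_{B,C}>2LD$. Then $C$ has a probe, and its final counter satisfies $T_{B,C}/2\le\nu\le T_{B,C}$. Consider the last $\lceil\nu/2\rceil$ visits that it counted.

If the probe was not due at one of them, its final number of plays satisfies $m>\gamma^2\nu^2/(4K)-1$. Otherwise it played whenever its level was drawn, which has probability at least $1/(2L)$ per visit. Then (F2) gives $m\ge\nu/(8L)-\lambda$. In both cases
$$m\ge u-\lambda,\qquad\text{where }u=\min\Big\{\frac{\gamma^2\nu^2}{4K},\frac{\nu}{8L}\Big\}.$$

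It follows that $\mu^*(C)-\theta_B\le20\lambda\sqrt{2K/u}$. For $u\ge2\lambda$ this comes from the probe's last report, and for $u<2\lambda$ the right side exceeds $1$. Multiplying by $T_{B,C}\le2\nu$ proves the claim. ∎

We can now prove Theorem 1 for line graphs.

**Theorem 3.** *On a line graph with cutsize at most $f$, for every $S\ge2\Lambda(f+K^{2/d})$, there is an algorithm with $S$ bits of memory and pseudo-regret*
$$\tilde O\big(\sqrt{KTf}+K^{1/d}(Kf^2T^2/S)^{1/3}\big).$$

*Proof.* Consider a clean run. In a round handled by $B$, write
$$\mu^*(x_t)-X_t=\big(\mu^*(x_t)-\theta_B\big)+\big(\theta_B-X_t\big).$$

The first term vanishes if $B$ is good. Each bad segment is partitioned by maximal good segments. There are at most $2fL$ of these in all, since each is a child of a bad segment, and each has at most $L$ ancestors. We apply Lemma 6 to these at most $2fL^2$ pairs. Their counts $T_{B,C}$ sum to at most $T$. By Cauchy–Schwarz, the first terms sum to at most
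$$\tilde O\big(fW+fK/\gamma+\sqrt{KTf}\big).$$

For the second term, survey rounds contribute at most $2\gamma T+\lambda$. A copy of SCAN with $m$ plays contributes at most $10\lambda\sqrt{Km}$, because its last report contains $\theta_B$. The at most $1+2fL$ main copies therefore contribute $\tilde O(\sqrt{KTf})$.

A probe always has $\sqrt{Km}\le\gamma\nu$, and each round increments at most $L$ counters. So all probes together contribute at most $10\lambda\gamma LT$. Altogether, the regret of a clean run is
$$\tilde O\Big(\gamma T+\sqrt{KTf}+fK/\gamma+f\sqrt{\Gamma KD/\gamma}\Big).$$

Choose
$$D=\big\lceil2\Lambda K^{2/d}T/S\big\rceil\le T,\qquad\gamma=\sqrt{Kf/T}+\big(\Gamma KDf^2/T^2\big)^{1/3}.$$
The regret is then $\tilde O(\gamma T)$. If $\gamma>1/2$, playing any fixed arm achieves this bound. Moreover,
$$\gamma T=\tilde O\Big(\sqrt{KTf}+(K^2f^2T)^{1/3}+K^{1/d}(Kf^2T^2/S)^{1/3}\Big).$$
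The middle term comes from rounding $D$ up, and it is at most $\sqrt{KTf}$ because $Kf\le T$.

By Lemma 5, a clean run fits in $S$ bits. If the memory would ever overflow, the algorithm plays arm 1 from then on. This changes only runs that are not clean, and those add at most $1$ to the expected regret. ∎

All operations on arm sets can be done by enumerating the arms. A round therefore takes time polynomial in $K$ and $S$.

## 4 A lower bound, even when the best arm is easy to identify

We now prove Theorem 2. Let $F=\lfloor f/2\rfloor$. A tree has at least $n/2+1$ vertices of degree at most two, and we use only these as contexts. If all but $F$ of them share one label with the rest of the tree, the cutsize is at most $f$. Information is measured in nats.

### 4.1 The instance

Fix an integer $M\ge1$ and put $N=FM$. Take $N$ vertices, numbered $1,\dots,N$ and divided into $F$ batches of size $M$. Take one more vertex, called *idle*.

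At an *ordinary* vertex, arm $K$ pays exactly $1/2$ and every other arm is Bernoulli$(1/4)$. For each batch $i$, independently, let $U_i=\bot$ with probability $1/2$. Otherwise let $U_i$ be a uniformly random pair $(v,a)$ with $v$ in the batch and $a<K$, and change arm $a$ at vertex $v$ to Bernoulli$(3/4)$. All other vertices are ordinary.

A *session* of vertex $v$ lasts $M$ rounds. The adversary presents $v$ until the algorithm plays an arm other than $K$. It presents the idle vertex for the rest of the session. A *sweep* consists of sessions of $1,\dots,N$ in order.

The adversary makes
$$Q=\Big\lceil\frac{NK}{128\min\{S,N\}}\Big\rceil$$
sweeps, and then presents only the idle vertex. We will choose $M$ so that $QNM\le T$.

### 4.2 Analysis of the pseudo-regret

Fix the algorithm's random string and the potential rewards at the idle vertex. These are independent of $U=(U_1,\dots,U_F)$, and the bounds below hold for each of their values.

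A pair $w=(v,a)$ with $a<K$ is played at most once per sweep. Let $Z_{e,w}$ be its potential reward in sweep $e$. Given $U$, these bits are independent.

Let $Y_e$ be the memory after sweep $e$. It is a function of $Y_{e-1}$ and $(Z_{e,w})_w$, and this function does not depend on $U$. A sweep reads at most $N$ of the bits. So, given $Y_{e-1}$, the string $Y_e$ takes at most $2^{\min\{S,N\}}$ values. By the conditional independence of the bits,
$$\sum_wI(Y_e;Z_{e,w}\mid Y_{e-1},U)\le H(Y_e\mid Y_{e-1},U)\le\min\{S,N\}.\tag{1}$$

The next lemma converts information about one bit into sensitivity to its bias.

**Lemma 7.** *Let $Y$ have law $A_z$ when a bit $Z$ equals $z$. Let $P$ and $P'$ be the laws of $Y$ when $Z$ is Bernoulli$(1/4)$ and Bernoulli$(3/4)$ respectively. Then $\mathrm{KL}(P\|P')\le16\,I(Y;Z)$, where the information is computed for Bernoulli$(1/4)$.*

*Proof.* We have $P-P'=(A_0-A_1)/2$ and $P'\ge(A_0+A_1)/4$. Bounding KL by $\chi^2$ gives
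$$\mathrm{KL}(P\|P')\le\sum_y\frac{(A_0(y)-A_1(y))^2}{A_0(y)+A_1(y)}\le2\big\|\sqrt{A_0}-\sqrt{A_1}\big\|_2^2 .$$
Also $\mathrm{KL}(A_z\|P)\ge\|\sqrt{A_z}-\sqrt P\|_2^2$. By the triangle inequality,
$$I(Y;Z)=\tfrac34\mathrm{KL}(A_0\|P)+\tfrac14\mathrm{KL}(A_1\|P)\ge\tfrac18\big\|\sqrt{A_0}-\sqrt{A_1}\big\|_2^2.\qquad∎$$

**Lemma 8.** *Averaged over $U$, the pseudo-regret is at least $QN/16$.*

*Proof.* Let $w$ be a pair in batch $i$. Fix the other coordinates of $U$, and let $P_\bot$ and $P_w$ be the laws of $(Y_1,\dots,Y_{Q-1})$ under $U_i=\bot$ and $U_i=w$. Let $\kappa_w$ be the average of $\mathrm{KL}(P_\bot\|P_w)$ over those other coordinates.

Both laws are Markov chains, and their transitions differ only through the bias of $Z_{e,w}$. The chain rule, Lemma 7 and $\Pr[U_i=\bot]=1/2$ give
$$\kappa_w\le32\sum_{e=1}^{Q-1}I(Y_e;Z_{e,w}\mid Y_{e-1},U).$$
By (1),
$$\sum_w\kappa_w\le32(Q-1)\min\{S,N\}\le N(K-1)/2 .$$
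By Jensen's inequality, the average of $\sqrt{\kappa_w/2}$ over all $N(K-1)$ pairs is at most $1/2$.

Now consider the session of a vertex $v$ of batch $i$ in sweep $e$. Let $E$ be the event that only arm $K$ is played in it. This event is determined by $Y_{e-1}$ and the bits of sweep $e$ at vertices before $v$. Given $U$, those bits are independent of $Y_{e-1}$. Their law does not change when $U_i=\bot$ is replaced by $U_i=(v,a)$. So Pinsker's and Jensen's inequalities give
$$\Pr[E\mid U_i=(v,a)]\ge\Pr[E\mid U_i=\bot]-\sqrt{\kappa_{(v,a)}/2}.$$

If $U_i=\bot$ and $E$ fails, the session costs at least $1/4$. If $U_i=(v,a)$ and $E$ holds, it costs $M/4$. Its expected cost is therefore at least
$$\frac{1-\Pr[E\mid U_i=\bot]}{8}+\sum_{a<K}\frac{\Pr[E\mid U_i=(v,a)]}{2M(K-1)}\cdot\frac M4\ \ge\ \frac18\Big(1-\frac1{K-1}\sum_{a<K}\sqrt{\kappa_{(v,a)}/2}\Big).$$
Summing over the $QN$ sessions proves the lemma. ∎

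*Proof of Theorem 2.* Suppose first that $S\ge F/2$. Let $\varphi(M)=KFM\max\{1,FM/S\}$, so that
$$\varphi(M)/128\le QN\le\varphi(M).$$
The positive real solution of $M\varphi(M)=T$ is
$$M_0=\min\Big\{\sqrt{T/(KF)},\ \big(TS/(KF^2)\big)^{1/3}\Big\}.$$
Since $T\ge2KF$, we have $M_0\ge1$. Take $M=\lfloor M_0\rfloor\ge M_0/2$. Then $QNM\le T$, and the tree has enough vertices because $N\le\sqrt{fT/K}$. Furthermore,
$$\varphi(M)\ge\frac{\varphi(M_0)}4=\frac{T}{4M_0}=\frac14\max\Big\{\sqrt{KFT},\ \big(KF^2T^2/S\big)^{1/3}\Big\}.$$
Since $F\ge f/3$, Lemma 8 gives the claimed bound for some value of $U$.

Now suppose that $S<F/2$. Give each of $F$ vertices an independent, uniformly random best arm in $\{1,2\}$, and give all other vertices best arm 1. Best arms are Bernoulli$(3/4)$ and all other arms are Bernoulli$(1/4)$. Draw each context uniformly from the $F$ vertices.

At the start of any round, the memory holds at most $S\ln2$ nats about the $F$ choices. This is less than $(\ln2)/2$ per vertex on average. By Pinsker's and Jensen's inequalities, the best arm is played with probability at most $1/2+\sqrt{(\ln2)/4}<0.92$. The pseudo-regret is thus $\Omega(T)$. ∎

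## 5 General graphs

### 5.1 From line graphs to trees and sparse graphs

We use the spine construction of Herbster, Lever, and Pontil [10]. List the vertices of a tree in depth-first order, and regard the list as a line graph. The depth-first tour crosses each edge twice, and it crosses a cut edge between any two consecutive listed vertices with different labels. So the line has cutsize at most $2f$. A vertex's position in the list depends only on the read-only graph, so Theorem 3 implies Theorem 1.

Passing to a spanning tree cannot increase the cutsize, so Theorem 1 holds on every connected graph.

The lower bound only needs many vertices of small degree. Suppose more than half of the vertices have degree at most $\Delta$, where $2\le\Delta\le f$. Then Section 4 applies with $F=\lfloor f/\Delta\rfloor$. Hence, once $f$ exceeds a constant, the same tradeoff holds on every sufficiently large connected graph of bounded average degree.

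### 5.2 Random spanning trees

On dense graphs it is better to use a uniformly random spanning tree [6]. Let $\bar f$ bound its expected number of cut edges. The edge indicators of this tree are negatively associated [9], so the usual exponential moment bound applies. With probability at least $1-1/T$, the tree has at most $2\bar f+\ln T$ cut edges. If the sampled tree is supplied as read-only input, Theorem 1 holds with this quantity in place of $f$.

## 6 Related work

### 6.1 Comparison to other bandit algorithms on graphs

The model, the hierarchy, the division into good and bad segments, and the counting rule are from Fakcharoenphol and Prompak [8]. In their algorithm the counting rule decides which subroutine plays. In ours it only decides which segments receive a probe.

Without a memory limit, regret $\tilde O(\sqrt{KTf})$ is already attained efficiently by Herbster, Pasteris, Vitale, and Pontil [11], even for adversarial losses. Their algorithms keep weights on a binary tree over all the vertices. Pasteris, Hicks, and Mavroudis [14] obtain a bound of the same form on a tree revealed online, using space quasi-linear in the number of rounds. To our knowledge, no memory–regret tradeoff was known for graph-based contexts.

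### 6.2 Comparison to other results on learning with limited memory

For a single stochastic bandit, Liau et al. [12] show that constant space costs only logarithmic factors. By Theorem 2, two cut edges and two arms are enough to make the cost polynomial.

For prediction with $N$ experts against an oblivious adversary, Peng and Rubinstein [15] obtain regret $\tilde O(\sqrt{NT/S})$, matching a lower bound of Srinivas, Woodruff, Xu, and Zhou [17]. They also show that sublinear regret against an adaptive adversary needs about $\sqrt N$ memory, and they propose the study of structured classes. Our problem has roughly $(nK)^f$ policies, bandit feedback and stochastic rewards, and its tradeoff has a different exponent.

Braverman, Garg, Wang, Woodruff, and Zhou [5] obtain regret $\tilde O(KT^{2/3})$ in polylogarithmic memory for adversarial bandits without contexts.

### 6.3 Other related works

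Several ingredients have earlier sources.

- Detecting a change through inconsistent reruns of a bandit algorithm follows Auer, Gajane, and Ortner [2] and Wei and Luo [18].
- Sampling an item and then tracking it is the sample-and-hold idea of Estan and Varghese [7].
- Lemma 4 uses a principle from robust streaming [3]: randomness stays hidden until it changes the output.
- Multi-level tournaments for small-memory arm selection appear in Assadi and Wang [1], where the learner chooses its samples. Our watcher chooses neither the arms nor the times. It relies on Lemma 2(1), a standard disperser property of random sets.
- The information argument of Section 4 adapts ideas from Shamir's hide-and-seek bounds [16] and from distributed estimation [4]. It is also related to the streaming needle problem [13]. Our sessions force a bandit algorithm to read such a stream and to pay regret for each item.
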